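# A finite-time identity between periodic and open KPZ growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the asymmetric simple exclusion process (ASEP) on a ring of $2n$ sites, started from the alternating configuration, with ASEP on a segment of $n-1$ sites with one particular pair of reservoirs, started from the uniform measure. For every size, asymmetry and time $t$, the sum of the currents through two adjacent bonds of the ring at time $t$ has the law of the boundary current of the segment at time $2t$. For the KPZ equation we deduce that twice the height on a circle of length $2\ell$, with flat data, has the law of the boundary height at double time on $[0,\ell]$, with Robin parameters $0$ and $-1/2$ and Brownian data. At zero temperature this relates last passage percolation on a homogeneous tie and on a cylinder. All the identities concern one-point laws. The proof shows that the two transfer matrices obey the same quadratic relations, and it needs no formula for either distribution.

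## 1 Introduction and main results

**Background.** One-dimensional growth can be confined to a circle, or to a segment between two walls. Betea, Bouttier, Nejjar and Vuletić [7] realized the Schur measure with two free boundaries as last passage percolation (LPP) in a reflecting strip, which they called a *tie*. The periodic counterpart lives on a cylinder [8]. In both models the weights decay geometrically along the strip, and the edge laws are deformations of the Tracy–Widom distributions. Imamura, Mucciconi and Sasamoto [10] connected laws of this kind with the KPZ equation on the line and on the half-line.

Homogeneous models in finite volume are harder. At zero temperature there are exact finite-time formulas on the circle [1, 2] and, very recently, on the segment [15]. At positive temperature, that is for ASEP and the KPZ equation, the exact results mostly concern stationary measures and long times; see [4, 19].

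The kernels of [7] contain a hint. The Gamma factors attached to the two free boundaries have offsets $1/2$ and $0$, and the duplication formula merges them when both boundary strengths vanish. We show that this pair of walls is special for homogeneous models too. A strip with these walls reproduces the one-point law of a cylinder of twice its width, at every finite time and every temperature.

Several limiting forms of such a relation were known. A coincidence between the long-time current cumulants of a half-filled ring and of a segment of half its size was noticed in work of Lazarescu, Mallick and Pasquier [13, 14]. In infinite volume, point-to-line and half-space LPP were related by Baik and Rains [3]. Smith and Meerson [21] related the short-time large deviations of the flat and Brownian KPZ equations. Barraquand and Wang [6] proved a different identity between full-space and half-space polymers. We know of no earlier finite-time identity between a periodic and an open model at positive temperature.

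**Outline.** We state the main results below and give their LPP form in Section 2. Section 3 defines the six-vertex models behind them. Sections 4 and 5 contain the proofs.

**Main results.** Fix an integer $n\ge2$ and $q\ge0$. In ASEP, particles jump to the right at rate $1$ and to the left at rate $q$, and jumps onto occupied sites are suppressed. We consider two geometries.

- *The ring* has $2n$ sites, and initially every other site is occupied. Let $J_0(t)$ and $J_1(t)$ be the net numbers of particles that have crossed two consecutive bonds to the right by time $t$. Bond $0$ initially has a particle on its left.
- *The segment* has sites $1,\dots,n-1$, and the initial configuration is uniform on $\{0,1\}^{n-1}$. At site $1$ particles enter at rate $1$ and leave at rate $q$. At site $n-1$ they leave at rate $1/2$ and enter at rate $q/2$. Let $J(t)$ be the net number that have entered at the left end by time $t$.

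**Theorem 1.1.** *For all $n\ge2$, $q\ge0$ and $t\ge0$,*
$$J_0(t)+J_1(t)\ \overset{d}{=}\ J(2t).$$

Now consider the stochastic heat equation $\partial_t\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\dot W$, where $\dot W$ is space-time white noise. Its logarithm solves the KPZ equation. Fix $\ell>0$. Let $\mathcal Z^{\rm per}$ be the mild solution on $\mathbb R/2\ell\mathbb Z$ with $\mathcal Z^{\rm per}(0,\cdot)=1$. Let $\mathcal Z^{\rm op}$ be the mild solution on $[0,\ell]$ with
$$\partial_x\mathcal Z^{\rm op}(t,0)=0,\qquad \partial_x\mathcal Z^{\rm op}(t,\ell)=\tfrac12\mathcal Z^{\rm op}(t,\ell),\qquad \mathcal Z^{\rm op}(0,x)=e^{B(x)},$$
where $B$ is a standard Brownian motion independent of the noise. The boundary conditions are imposed on the heat kernel, as in [9, 17]. The Robin parameters are $(0,-1/2)$, which is $(u,v)=(1/2,0)$ in the convention of [4].

**Theorem 1.2.** *For all $\ell>0$ and $t>0$,*
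$$2\log\mathcal Z^{\rm per}(t,0)\ \overset{d}{=}\ \log\mathcal Z^{\rm op}(2t,0).$$

No shift is needed, and no regime is excluded. Every one-point statement about one model, on fluctuations, tails, moments or large deviations, is therefore also a statement about the other. Letting $t\to\infty$ in Theorem 1.1 proves the coincidence of the long-time cumulants. Letting $n\to\infty$ equates alternating ASEP on $\mathbb Z$ with ASEP on a half-line started from Bernoulli$(1/2)$ data.

We stress that the theorems concern a single time and these particular boundary parameters. We claim nothing about joint laws, and we do not obtain a closed formula for the common distribution.

## 2 A last passage interpretation

Encode a configuration by a height function $H$ on the bonds. It decreases by $1$ across a particle and increases by $1$ across a hole. It rises by $2$ at a bond when a particle crosses that bond to the right.

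On the ring take $H_0(j)=j\bmod 2$, so that
$$H_t(0)=2J_0(t),\qquad \min(H_t(0),H_t(1))=J_0(t)+J_1(t). \tag{2.1}$$
On the segment the bonds are $0,\dots,n-1$, the two extreme ones leading to the reservoirs. There $H_0$ is a simple random walk started from $0$, and $H_t(0)=2J(t)$.

In both geometries, a *cell* is a pair $(j,y)$ with $j+y$ odd and $y>H_0(j)$. A path is a sequence of cells with steps $(\pm1,-1)$. Give the cells independent exponential weights of mean $1$, except on the wall $j=n-1$ of the segment, where the mean is $2$.

Let $\mathcal G_k^{\rm per}$ be the maximal weight of a path on the ring that starts from a given cell at level $k$. This is point-to-line LPP on a cylinder. Let $\mathcal G_k^{\rm op}$ be the maximal weight of a path on the segment that starts from $(0,2k-1)$. This is LPP on a homogeneous tie with a random lower edge.

**Theorem 2.1.** *For all $n\ge2$ and $k\ge1$ we have $\mathcal G_k^{\rm op}\overset d=2\,\mathcal G_k^{\rm per}$.*

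*Proof.* Take $q=0$. The time at which $H(j)$ rises from $y-1$ to $y+1$ is the last passage time from the cell $(j,y)$. Hence $\mathbb P(\mathcal G_k^{\rm op}\le 2t)=\mathbb P(J(2t)\ge k)$. By (2.1), $\mathbb P(\mathcal G_k^{\rm per}\le t)=\mathbb P(J_0(t)+J_1(t)\ge k)$. Apply Theorem 1.1. ∎

In particular, the explicit limit law of Baik and Liu [1] for flat TASEP on a ring, at times of order $n^{3/2}$, also governs this tie.

## 3 Definition of the six-vertex models

In this section and the next, $0<q<1$ unless stated otherwise, and $\zeta,x_1,\dots,x_n$ are generic complex numbers. Each site carries a space $\mathbb C^2$ with basis $|0\rangle,|1\rangle$. Operators act on measures, and the covector $\langle\mathbf 1|$ gives the total mass. Let $L$ annihilate $|00\rangle$ and $|11\rangle$, and set
$$
\begin{aligned}
L|10\rangle&=|01\rangle-|10\rangle,& L|01\rangle&=q(|10\rangle-|01\rangle),\\
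L_0|0\rangle&=\zeta|1\rangle-|0\rangle,& L_0|1\rangle&=q(\zeta^{-1}|0\rangle-|1\rangle).
\end{aligned}
$$
Here $L_0$ acts on site $1$. For $k\ge1$, $L_k$ is $L$ acting on sites $k,k+1$. Put
$$b(z)=\frac{1-z}{1-qz},\qquad R_k(z)=1+b(z)L_k,\qquad K(z)=1+b(z^2)L_0,$$
and let $\sigma$ exchange $|0\rangle$ and $|1\rangle$ at the last site. The wall $\sigma$ is that of [5].

**Moves.** Give each site $k$ a label $\xi_k$. A label followed through a sequence of moves is called a *line*. There are three kinds of moves.

- A *crossing* applies $R_k(\xi_k/\xi_{k+1})$ and exchanges the two labels.
- A *left reflection* applies $K(1/\xi_1)$ and inverts the first label.
- A *right reflection* applies $\sigma$ and inverts the last label.

We have $L_k^2=-(1+q)L_k$ for $k\ge0$, and $L_1L_0L_1=2qL_1$. Also $L_kL_{k\pm1}L_k=qL_k$ when both indices are positive. These imply the usual unitarity, Yang–Baxter and reflection equations:
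$$
\begin{gathered}
R_k(z)R_k(1/z)=K(z)K(1/z)=1,\qquad R_1(z)R_2(zw)R_1(w)=R_2(w)R_1(zw)R_2(z),\\
R_1(y/x)K(y)R_1(xy)K(x)=K(x)R_1(xy)K(y)R_1(y/x).
\end{gathered}
$$
On the last two sites $\sigma R(z)\sigma$ commutes with $R(w)$, because the two act nontrivially on complementary subspaces.

So the moves satisfy the Coxeter relations of the affine Weyl group of type $C$. The operator of a sequence of moves depends only on its element of that group and on the initial labels. Note that $R_k(1)=K(\pm1)=1$. Crossings and right reflections preserve $\langle\mathbf 1|$.

We need the following vectors:
$$\pi(x)=\frac{|0\rangle+x|1\rangle}{1+x},\qquad \psi^\kappa(x)=\frac{(1-\kappa x)|01\rangle+x(\kappa-qx)|10\rangle}{1-qx^2},\qquad \delta=|01\rangle-|10\rangle .$$

**Lemma 3.1.** *For every $\kappa$ and $\eta\in\{0,1\}$:*

(a) $R_1(y/x)\,\pi(x)\otimes\pi(y)=\pi(y)\otimes\pi(x)$.

(b) $R_1(y/x)R_2(xy)\,\psi^\kappa(x)\otimes\psi^\kappa(y)=R_3(y/x)R_2(xy)\,\psi^\kappa(y)\otimes\psi^\kappa(x)$.

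(c) *The operator $R_2(1/x)R_1(x)$ maps $|0\rangle\otimes\psi^1(x)$ to $\psi^q(x)\otimes|0\rangle$, and $|1\rangle\otimes\psi^q(x)$ to $\psi^1(x)\otimes|1\rangle$.*

(d) $R_1(qz)R_2(z)\,\delta\otimes|\eta\rangle=q^\eta b(z)\,|\eta\rangle\otimes\delta$.

(e) $K(qz)R_1(qz^2)K(z)\,\delta=q\,b(z^2)b(qz^2)\,\delta$.

*Proof.* These are direct checks, using $1-b(z)=\frac{(1-q)z}{1-qz}$ and $1-qb(z)=\frac{1-q}{1-qz}$.

In (b), write $\psi^\kappa(x)\propto p|01\rangle+r|10\rangle$ and $\psi^\kappa(y)\propto p'|01\rangle+r'|10\rangle$. Four of the six coordinates agree identically. Those of $|1001\rangle$ and $|0110\rangle$ both reduce to
$$(x-y)(qxy\,pp'-rr')=(1-qxy)(x\,pr'-y\,rp').$$
With $p=1-\kappa x$, $r=x(\kappa-qx)$ and likewise for $p',r'$, each side equals $xy(x-y)(q-\kappa^2)(1-qxy)$.

In (e), the first two factors applied to $\delta$ give
$$b(z^2)\Big(\zeta|11\rangle-\frac q\zeta|00\rangle-\frac{1-q}{1-q^2z^2}\big(|01\rangle-q^2z^2|10\rangle\big)\Big),$$
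and $K(qz)$ maps this to the stated multiple of $\delta$. ∎

Call two adjacent sites with labels $(1/x,x)$ in the state $\psi^\kappa(x)$ a *pair*. Part (b) says that two pairs with the same $\kappa$ pass through each other unchanged. Products of such pairs are integrable initial states in the sense of [18].

**The periodic model.** Take $2n$ sites holding $n$ particles, with labels $(1/x_1,x_1,\dots,1/x_n,x_n)$. Let $U$ rotate the sites one step to the right, and multiply by $\zeta^{2\eta-1}$, where $\eta$ is the content taken from position $2n$ to position $1$. We have $UR_k=R_{k+1}U$ for $k\le 2n-2$, and $U^2R_{2n-1}=R_1U^2$. So crossings and $U$ satisfy the relations of the extended affine symmetric group.

The operator $Y_i$ moves the line $x_i$ to position $2n$, applies $U$, and moves the line to the right until it is back in place. For an operator $A$ put
$$\Psi^\kappa=\bigotimes_{i=1}^n\psi^\kappa(x_i),\qquad \omega^{\rm per}(A)=\frac{\langle\mathbf 1|A(\zeta\Psi^1+\Psi^q)}{1+\zeta}.$$

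**The open model.** Take $n$ sites with labels $(1/x_1,\dots,1/x_n)$. Now $Y_i$ moves line $i$ to the left wall, reflects it, moves it to the right wall, reflects it, and moves it back in place. Put
$$\omega^{\rm op}(A)=\langle\mathbf 1|A\,\pi(x_1)\otimes\cdots\otimes\pi(x_n).$$

In both models the $Y_i$ represent translations and restore the labels, so they commute. The next theorem is the general form of our identity. Each side uses the operators $Y_i$ of its own model.

**Theorem 3.2.** *For all integers $k_1,\dots,k_n\ge0$, as rational functions of $\zeta,x_1,\dots,x_n$,*
$$\omega^{\rm per}\big(Y_1^{k_1}\cdots Y_n^{k_n}\big)=\omega^{\rm op}\big(Y_1^{k_1}\cdots Y_n^{k_n}\big).$$

## 4 Proof of the lattice identities

We first reduce Theorem 3.2 to exponents $k_i\in\{0,1\}$. This step borrows from the separation of variables of Maillet and Niccoli [16]. For such exponents the two models do not feel their finite size, and we compare them by interpolation in the style of Izergin and Korepin; see [12].

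Put
$$D(w)=w^{-n}\prod_{i=1}^n(1-qwx_i)(1-qw/x_i),\qquad P(w)=q^n\prod_{i=1}^nb(wx_i)b(w/x_i).$$
Then $D(1/(qw))=P(w)D(w)$.

**Lemma 4.1.** *In each model there are operators $T(w)$, and a subspace $E$ which they preserve and which contains the initial vector, such that on $E$:*

(i) *$D(w)T(w)$ is a polynomial of degree $n$ in $qw+1/w$, with leading coefficient $\zeta+q^n/\zeta$;*

(ii) *$T(x_i)=Y_i$ and $T(1/x_i)=Y_i^{-1}$.*

*Proof.* For (i) it is enough to show that $D(w)T(w)$ is a Laurent polynomial with exponents in $[-n,n]$, and that
$$T(0)=\zeta+q^n/\zeta,\qquad T(w)=P(w)\,T(1/(qw)). \tag{4.1}$$

*The periodic model.* Add a site with label $w$ on the left and move it to the far right. View the resulting operator as a $2\times2$ matrix $\mathsf M(w)$, indexed by the final and initial contents of the extra site. Let $\bar{\mathsf M}(w)$ be its inverse, which moves the line from right to left. Set
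$$T=\zeta^{-1}\mathsf M_{00}+\zeta\mathsf M_{11},\qquad \bar T=\zeta\bar{\mathsf M}_{00}+\zeta^{-1}\bar{\mathsf M}_{11}.$$
By the Yang–Baxter equation the $T(w)$ commute with each other. Moreover $T$ and $\bar T$ are *covariant*: conjugating them by a crossing just exchanges two labels.

Since $R(1)=1$, we have $T(x_n)=Y_n$ and $\bar T(x_n)=Y_n^{-1}$. By covariance the same holds for every $i$. The bound on the exponents holds because $(1-qz)R(z)$ is linear in $z$.

At $w=0$, an extra line carrying a particle passes every site with weight $1$. One carrying a hole passes each particle with weight $q$, or else picks it up for good. This gives the value of $T(0)$.

Now add two sites on the left, with labels $(\xi',\xi)$, in a state $\chi$ that is a combination of $|01\rangle$ and $|10\rangle$ with nonzero coefficients. Suppose that moving both to the far right turns $\chi\otimes\Psi$ into $c\,\Psi\otimes\chi$. Undo the motion of the line $\xi'$ and compare the coordinates with extra contents $(1-\alpha,\alpha)$. This gives $\mathsf M_{\alpha\alpha}(\xi)\Psi=c\,\bar{\mathsf M}_{1-\alpha,1-\alpha}(\xi')\Psi$, and hence
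$$T(\xi)\Psi=c\,\bar T(\xi')\Psi .$$
Apply this to $\chi=\psi^\kappa(w)$ with labels $(1/w,w)$, using Lemma 3.1(b). Apply it again to $\chi=\delta$ with labels $(qw,w)$, using Lemma 3.1(d). We get
$$T(w)\Psi^\kappa=\bar T(1/w)\Psi^\kappa,\qquad T(w)=P(w)\bar T(qw).$$
So (4.1) and $T(1/x_i)=Y_i^{-1}$ hold on $\Psi^1$ and $\Psi^q$. By commutativity they hold on the space $E$ generated from these two vectors by the $T(w)$.

*The open model.* Here $E$ is the whole space, and we use Sklyanin's construction [20]. Add a site $n+1$ with label $1/w$, move it to the left wall, reflect it and bring it back:
$$\mathsf V(w)=R_n(wx_n)\cdots R_1(wx_1)\,K(w)\,R_1(w/x_1)\cdots R_n(w/x_n).$$
Then $\mathsf V(w)\mathsf V(1/w)=1$. View $\mathsf V$ as a matrix in the content of site $n+1$, and set
$$T(w)=\frac{\mathsf V_{10}(w)+q^{-1}\mathsf V_{01}(w)}{b(w^2)} .$$
The factor $1/b(w^2)$ cancels the poles of $K(w)$. It creates no pole at $w=\pm1$, because $\mathsf V(\pm1)=1$. This proves the bound on the exponents.

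At $w=0$, an incoming hole travels to the wall, becomes a particle with weight $\zeta$, and travels back. So $\mathsf V_{10}(0)=\zeta$. An incoming particle can return as a hole in only one way. It passes all the holes, is absorbed at the wall, and passes all the particles on its way back. So $\mathsf V_{01}(0)=q^{n+1}/\zeta$, which gives the value of $T(0)$.

Let $\mathsf V'$ be the analogue of $\mathsf V$ on the first $n$ sites, with site $n$ as the extra one. Then
$$\mathsf V(x_n)=R_n(x_n^2)\mathsf V'(x_n),\qquad \mathsf V(1/x_n)=\mathsf V'(1/x_n)R_n(x_n^{-2}).$$
The off-diagonal entries of $R_n(z)$ flip site $n$, with weights $b(z)$ and $qb(z)$. Therefore $T(x_n)=\sigma\mathsf V'(x_n)=Y_n$ and $T(1/x_n)=\mathsf V'(1/x_n)\sigma=Y_n^{-1}$. Covariance gives (ii).

Finally, add two sites on the right, with labels $(1/w,1/(qw))$, in the state $\delta$. Reflect both in the left wall and bring them back. Done one line at a time, this is the operator $\mathsf V(qw)R_{n+1}(qw^2)\mathsf V(w)$.

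Alternatively, the two lines can travel together. If the system holds $N$ particles, Lemma 3.1(d) and the relation $b(1/(qz))=1/(qb(z))$ show that the trip to the left contributes $q^{n-N}\prod_ib(w/x_i)$. The reflection is given by Lemma 3.1(e). The trip back contributes $q^N\prod_ib(wx_i)$. Hence
$$R_{n+1}(qw^2)\mathsf V(w)\,\delta=q\,b(w^2)b(qw^2)P(w)\,\mathsf V(1/(qw))\,\delta .$$
Take the coordinates $|11\rangle$ and $|00\rangle$ of the two extra sites, on which $R_{n+1}$ acts trivially. They show that $\mathsf V_{10}(w)$ and $\mathsf V_{01}(w)$ equal their values at $1/(qw)$ times $q\,b(w^2)b(qw^2)P(w)$. Since $q\,b(qw^2)\,b(1/(qw)^2)=1$, this proves (4.1). ∎

For $S\subset\{1,\dots,n\}$ write $Y^S=\prod_{i\in S}Y_i$.

**Lemma 4.2.** *On $E$, every monomial in $Y_1,\dots,Y_n$ is a linear combination of the $Y^S$, with coefficients that are the same in both models.*

*Proof.* A monomial that is not square-free can be written as $Y_iA$, where $A$ is a monomial whose support $S$ contains $i$. Interpolate the polynomial of Lemma 4.1(i) at the $n$ nodes given by $w=1/x_j$ for $j\in S$ and $w=x_j$ for $j\notin S$. Evaluating at $w=x_i$ gives
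$$Y_i=c+\sum_{j\in S}c_jY_j^{-1}+\sum_{j\notin S}c_jY_j ,$$
with scalars depending only on $q,\zeta,x,S,i$. Multiply by $A$. Each term on the right is a monomial of smaller degree than $Y_iA$, or of the same degree and larger support. Induction finishes the proof. ∎

**Lemma 4.3.** *For every $S$ we have $\omega^{\rm per}(Y^S)=\omega^{\rm op}(Y^S)$.*

*Proof.* Let $m=|S|$. By Lemma 3.1(a),(b) and covariance we may reorder the $x_i$ freely. In particular both sides are symmetric in the variables indexed by $S$.

In the open model take $S=\{1,\dots,m\}$. The translation $Y^S$ can be performed by first moving lines $1,\dots,m$ in turn to the left wall and reflecting them. The remaining moves are crossings and right reflections, which preserve $\langle\mathbf 1|$. So $\omega^{\rm op}(Y^S)=F_m$, the total mass of $\pi(x_1)\otimes\cdots\otimes\pi(x_m)$ after this first stage.

In the periodic model let $S$ index the last $m$ pairs. Then $Y^S$ can be performed by bringing the lines $x_i$, $i\in S$, to the last $m$ positions, applying $U^m$, and finishing with crossings. So
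$$\omega^{\rm per}(Y^S)=G_m:=\frac{\zeta G_m^1+G_m^q}{1+\zeta},$$
where $G^\kappa_m$ is defined as follows. Start from $m$ pairs and use crossings to bring the lines $x_i$ to the right half. Then take the total mass with weight $\zeta^{2h-m}$, where $h$ is the number of particles in the right half. The order of the lines within each half does not matter.

Let $x$ be one of the $m$ variables and let $x_j$ range over the others. We claim that $F_m$ is a polynomial of degree at most $m+1$ in $x$, divided by $(1-qx^2)\prod_j(1-qxx_j)$, and that
$$F_m|_{x=0}=\zeta F_{m-1},\quad F_m|_{x=\infty}=\zeta^{-1}F_{m-1},\quad F_m|_{x=1}=F_{m-1},\quad F_m|_{x=1/x_j}=F_{m-2}. \tag{4.2}$$
On the right, the specialized variables are omitted. We claim the same for $G_m$. These $m+2$ values determine the polynomial, and $F_0=G_0=1$, so the lemma follows by induction.

*The claim for $F_m$.* Let $x$ belong to the last line. It enters through $\pi(x)$, the crossings $R(xx_j)$, and $K(x)$. This gives the stated form, except for a possible extra pole at $x=-1$ coming from $\pi(x)$.

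At $x=\pm1$ the last reflection is the identity, and the last crossings preserve $\langle\mathbf 1|$. So that pole is absent, and the third relation in (4.2) holds.

At $x=0$ the last line carries a hole all the way to the wall, where it becomes a particle with weight $\zeta$. At $x=\infty$ it carries a particle to the wall, where it is absorbed with weight $\zeta^{-1}$. If $x_j$ belongs to the previous line and $xx_j=1$, the last two reflections combine into $K(x)R_1(1)K(1/x)=1$. This proves (4.2).

*The claim for $G_m$.* Let $x$ belong to the leftmost pair. It enters through $\psi^\kappa(x)$ and through the crossings $R(xx_j)$, which we may perform last. This gives the stated form. At $x=0$ the line $x$ carries a particle through all these crossings, and at $x=\infty$ it carries a hole. This gives the first two relations.

For $x=1/x_j$, put the pair $\psi^\kappa(x_j)$ at the far right. The right line of the first pair and the left line of the last pair have the same label. Exchanging these two lines is conjugate to $R(1)$, so it is the identity. We may therefore leave both pairs in place, and the last one contributes exactly $1$ to $h$. This gives the fourth relation.

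Finally, $\psi^1(1)=|10\rangle$ and $\psi^q(1)=|01\rangle$. At $x=1$, move the right line of the first pair through all the other pairs. By Lemma 3.1(c) it keeps its content, while it exchanges $\kappa=1$ and $\kappa=q$. So
$$G^1_m|_{x=1}=\zeta^{-1}G^q_{m-1},\qquad G^q_m|_{x=1}=\zeta G^1_{m-1},$$
and $G_m|_{x=1}=G_{m-1}$. ∎

Lemmas 4.2 and 4.3 prove Theorem 3.2.

*Proof of Theorem 1.1.* Take $\zeta>0$ and set every $x_i$ equal to $x\in(0,1)$. No operator is singular there, so $\omega^{\rm per}(Y_n^{2N})=\omega^{\rm op}(Y_n^{2N})$. Choose $x$ so that $\beta:=b(x^2)=t/N$, and let $N\to\infty$. Then $x\to1$.

In the periodic model,
$$Y_n=R_1(x^2)R_3(x^2)\cdots R_{2n-1}(x^2)\,U .$$
The operator $U^2$ commutes with $Y_n$ and fixes $\Psi^\kappa$. Moreover $Y_n^2U^{-2}=1+\beta\mathcal M+O(\beta^2)$, where
$$\mathcal M=L_1+\dots+L_{2n-1}+UL_{2n-1}U^{-1}.$$
This is the generator of ASEP on the ring, with jumps across the bond $(2n,1)$ weighted by $\zeta^{\pm2}$.

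As $x\to1$, we have $\Psi^1\to|10\cdots10\rangle$ and $\Psi^q\to|01\cdots01\rangle$. The weighted bond plays the role of bond $1$ in the first state and of bond $0$ in the second. So
$$\omega^{\rm per}(Y_n^{2N})\longrightarrow\frac{\mathbb E\,\zeta^{2J_1(t)+1}+\mathbb E\,\zeta^{2J_0(t)}}{1+\zeta}=\mathbb E\,\zeta^{J_0(t)+J_1(t)} .$$
The equality holds because $J_0-J_1\in\{0,1\}$, this difference being the occupation of the site between the two bonds.

In the open model,
$$Y_n=\sigma R_{n-1}(x^2)\cdots R_1(x^2)K(x).$$
With $\Sigma=L_0+\dots+L_{n-1}$, we get $Y_n^{2N}\to e^{t(\Sigma+\sigma\Sigma\sigma)}$. The initial vector tends to the uniform measure.

The operator $\Sigma+\sigma\Sigma\sigma$ preserves the space of vectors $f\otimes\frac12(|0\rangle+|1\rangle)$, and acts on it as $(1+\sigma)\Sigma$. There site $n$ is a reservoir of density $1/2$. It removes particles from site $n-1$ at rate $1/2$ and injects them at rate $q/2$. The induced operator on $f$ is thus twice the generator of the segment, with the left current weighted by $\zeta^{\pm1}$. Hence $\omega^{\rm op}(Y_n^{2N})\to\mathbb E\,\zeta^{J(2t)}$.

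This proves the theorem for $0<q<1$. Both generating functions are matrix elements of exponentials of matrices that are affine in $q$. They are therefore entire in $q$, and the identity holds for all $q\ge0$. ∎

## 5 Proof of the continuum identity

We use the transform of Gärtner and the martingale method of Bertini and Giacomin, which was adapted to boundaries in [9, 17]. Our left reservoir does not satisfy the relation between rates assumed in those papers. We therefore give the argument, for both geometries at once.

Fix $\ell$ and a time horizon. Constants $c,C$ depend only on these. Put
$$\epsilon=\ell/n,\qquad q=e^{-2\sqrt\epsilon},\qquad \nu=\cosh\sqrt\epsilon-1,\qquad \vartheta=\frac{e^{\sqrt\epsilon}}{2\epsilon^2}.$$
With $H$ as in Section 2, let
$$Z_t(\epsilon j)=\exp\big(-\sqrt\epsilon\,H_{\vartheta t}(j)+\epsilon^{-2}\nu t\big).$$
By Theorem 1.1 and (2.1), $Z_t(0)^2$ on the ring has the law of $Z_{2t}(0)$ on the segment, up to a factor $e^{O(\sqrt\epsilon)}$. So it suffices to prove that $Z_t(0)$ converges in law to $\mathcal Z(t,0)$ in each geometry.

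The initial data converge to $1$ and to $e^B$ respectively, by Donsker's theorem. Their fourth moments are bounded uniformly in space and in $\epsilon$.

**The discrete equation.** Checking a valley, a peak and a slope of $H$ gives
$$dZ=AZ\,dt+dM,\qquad Af(x)=\frac{f(x+\epsilon)+f(x-\epsilon)-2f(x)}{2\epsilon^2}.$$
On the segment we use the conventions $f(-\epsilon)=f(\epsilon)$ and $f(n\epsilon)=(1+\nu)f((n-1)\epsilon)$.

The martingales $M(x)$ have no common jumps. Each jumps at rate at most $C\epsilon^{-2}$, by at most $C\sqrt\epsilon\,Z(x)$. Hence
$$\epsilon\,d\langle M(x)\rangle\le CZ(x)^2\,dt. \tag{5.1}$$

Let $(f,g)=\epsilon\sum_xf(x)g(x)$, where on the segment the point $x=0$ has weight $1/2$. Then $A$ is self-adjoint. Let $e_0,e_1,\dots$ be orthonormal eigenfunctions, with eigenvalues $-\mu_0\ge-\mu_1\ge\cdots$.

On the ring these are Fourier modes. On the segment they are multiples of $\cos(\theta j)$, where, with $n'=n-\frac12$,
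$$\tan(n'\theta)\tan(\theta/2)=-\frac{\nu}{2+\nu}.$$
There is one imaginary root, of size $O(\epsilon)$, and one root with $n'\theta\in((k-\frac12)\pi,k\pi)$ for each $k=1,\dots,n-1$. For the real roots the weighted sum of $\cos^2(\theta j)$ is
$$\frac{n'}2+\frac{\sin 2n'\theta}{4\sin\theta}\ \ge\ \frac{n'}4.$$
So in both geometries
$$|e_k|\le C,\qquad e_0\ge c,\qquad \mu_0\ge-C,\qquad \mu_k\ge ck^2\quad(k\ge1).$$

For fixed $k$, the pair $(\mu_k,e_k)$ converges to the corresponding eigenpair of $-\frac12\partial_x^2$. On the segment, putting $\theta=\epsilon\omega$ gives the limiting equation $\omega\tan(\ell\omega)=-\frac12$. This is the eigenval equation for the boundary conditions of Theorem 1.2.

The kernel $p_t(x,y)=\sum_ke^{-\mu_kt}e_k(x)e_k(y)$ of $e^{tA}$ is nonnegative. The bounds above give
$$(p_t(x,\cdot),1)\le C,\qquad p_t\le C/\epsilon,\qquad \|p_t(x,\cdot)\|^2\le Ct^{-1/2}.$$

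**Moments and compactness.** We have
$$Z_t(x)=(p_t(x,\cdot),Z_0)+\int_0^t(p_{t-s}(x,\cdot),dM_s). \tag{5.2}$$
Apply the Burkholder–Rosenthal inequality $\mathbb E N^4\le C\,\mathbb E\langle N\rangle^2+C\,\mathbb E\sum|\Delta N|^4$ to the stochastic integral. The bracket is controlled by (5.1). The jump term is at most $C\epsilon^3\int(p_{t-s}^4,\mathbb EZ_s^4)\,ds$, and $\epsilon^3p^4\le C\epsilon p^2$.

The function $u(t)=\sup_x\mathbb EZ_t(x)^4$ is locally bounded because the jump rates are bounded. It satisfies
$$u(t)\le C+C\int_0^t(t-s)^{-1/2}u(s)\,ds .$$
Iterating gives $u\le C$.

Put $X_k=(Z,e_k)$ and $M_k=(M,e_k)$, so that $dX_k=-\mu_kX_k\,dt+dM_k$. The bracket of $M_k$ has a time derivative bounded in $L^2$, and $\mathbb E\sum|\Delta M_k|^4\le C\epsilon^3$. So $M_k$ and $X_k$ are tight with continuous limits, and they are bounded in $L^4$.

Keeping only the modes $k>r$ in (5.2) gives
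$$\mathbb E\Big|Z_t(x)-\sum_{k\le r}X_k(t)e_k(x)\Big|^2\le C\sum_{k>r}\big(e^{-2\mu_kt}+\mu_k^{-1}\big).$$
As $r\to\infty$ the right side tends to $0$ uniformly in $\epsilon$, both at fixed $t>0$ and after integration in $t$.

Hence, along a subsequence, the following converge jointly in law: the initial data, all the $X_k$ and $M_k$, the field $Z$ in $L^2(dt\,dx)$, and the value $Z_t(0)$. Denote the limiting field by $\mathcal Z$. The limit of $Z_t(0)$ is the $L^2$ sum $\sum_kX_k(t)e_k(0)$ of the limiting modes.

**The bracket.** Neighbouring heights differ by exactly $1$. So at every interior point,
$$2Z\,AZ=A(Z^2)-\frac1{2\epsilon^2}\sum_\pm\big(Z(x\pm\epsilon)-Z(x)\big)^2=A(Z^2)-\epsilon^{-1}\big(1+O(\sqrt\epsilon)\big)Z^2 .$$
Itô's formula reads $d(Z^2)=2Z\,AZ\,dt+d\langle M\rangle+d\tilde M$. The martingales $\tilde M(x)$ have no common jumps, and their jumps are at most $C\sqrt\epsilon\,Z^2$. Therefore
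$$\epsilon\,d\langle M\rangle=\big(1+O(\sqrt\epsilon)\big)Z^2\,dt+\epsilon\big(d(Z^2)-A(Z^2)\,dt-d\tilde M\big).$$

Pair this with a smooth function $\phi$ supported away from the walls. Then $A\phi$ is bounded, and $\mathbb E(\tilde M_t,\phi)^2\le C$ by the fourth moment bound. So the last term is $O(\epsilon)$ in $L^1$, and
$$\epsilon^2\sum_x\phi(x)\langle M(x)\rangle_t-\int_0^t(\phi,Z_s^2)\,ds\longrightarrow0\quad\text{in }L^1 .$$
By (5.1) we may approximate $e_je_k$ in $L^1(dx)$ by such functions $\phi$. It follows that the limits of the $M_k$ are continuous martingales with
$$\langle M_j,M_k\rangle_t=\int_0^t\!\!\int e_je_k\,\mathcal Z^2\,dx\,ds .$$

By the martingale representation theorem for white noise, as in [11], an extension of the probability space carries a white noise $\dot W$ with $dM_k=\int e_k\mathcal Z\,dW$. This noise is independent of the initial data.

Solving the equations for the $X_k$ and summing over $k$ shows that $\mathcal Z$ is a mild solution. It also shows that $\sum_kX_k(t)e_k(0)$ is the value of this solution at $(t,0)$. Mild solutions with bounded second moments are unique, by the same iteration as was used for $u$. So $Z_t(0)$ converges in law to $\mathcal Z^{\rm per}(t,0)$ on the ring and to $\mathcal Z^{\rm op}(t,0)$ on the segment. This proves Theorem 1.2. ∎
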